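# Stale Losses in Federated Client Selection: Non-Convergence and Logarithmic Rates for Power-of-Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-of-Choice trains, in each round, the $m$ highest-loss clients among $d$ random candidates. Its variant rpow-d avoids polling the candidates by ranking them by the losses they last reported. Since a decaying learning rate moves the model less and less, one might expect this staleness to become harmless. We show that it does not, even for $d=m+1$. We assume a regularity condition on the reports, which holds for regression with fresh Gaussian label noise, and a generic heterogeneity condition. With learning rates of order $1/t$ or larger, the iterates almost surely fail to converge. With any decaying, non-summable learning rate, their squared distance to any fixed point exceeds $(\log t)^{-1-\varepsilon}$ infinitely often. For quadratic objectives with noise-dominated reports, we show that the best error over all learning rates is $\Theta(1/\log T)$ and find the exact constant. Random selection has error $O(1/T)$ on the same problem.

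## 1 Introduction

In federated averaging [1], only a few of the $K$ clients train in each round. Cho, Wang and Joshi [2] proposed to favor those with high loss. Their strategy $\pi_{\text{pow-d}}$ polls $d$ candidates and keeps the $m$ with the largest current losses. With one local step this is Ordered SGD [3], a stochastic subgradient method for the expected average of the $m$ largest candidate losses. Under strong convexity and bounded gradients, standard theory [4] gives mean squared distance $O(1/T)$ to the minimizer of that function. Thus fresh losses move the limit but preserve the rate.

**Selection by Stale Losses.** Polling costs communication, so [2] also proposes $\pi_{\text{rpow-d}}$, which ranks each candidate by the training loss it reported when it was last selected. The convergence theorem of [2] covers strategies that are functions of the current model, and so excludes this one. We ask: *does $\pi_{\text{rpow-d}}$ converge to anything when the learning rate decays, and how fast?*

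The closest work is [5], which observed experimentally that $\pi_{\text{rpow-d}}$ can be slow or unstable and proposed a bandit rule instead. We know of no theorem on its long-run behavior. In experience replay, [6] noted informally that greedy selection can neglect an item with a low stored score. Stale losses with softmax sampling, where every item keeps a positive probability, are analyzed in [7]. Guarantees for correlated participation or sampling [8, 9, 10] rely on participation averaging out over windows of controlled length, a property that fails here.

Another related line of work studies freezing Markov chains [11, 12, 13]. When a chain jumps with probability of order $1/t$ at time $t$, its occupation frequencies have a non-degenerate limit law. In those works the jump probabilities are prescribed. We find that $\pi_{\text{rpow-d}}$ produces freezing by itself, with jump probabilities that depend on the model being trained.

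**Our Contributions.** The $d-m$ clients holding the lowest reports ever made cannot be selected, so their reports cannot be corrected. They are released only when other clients set new records. We prove that, as a result, $\pi_{\text{rpow-d}}$ almost surely fails to converge under the usual learning rates, and that no decaying schedule gives a polynomial rate (Theorem 3.1). This result allows local steps, unequal client weights and non-convex objectives. We then find the exact error floor and the optimal rate in a quadratic model (Theorem 4.1). There, stale losses raise the number of rounds needed for error $\varepsilon$ from $O(1/\varepsilon)$ to $\exp(\Theta(1/\varepsilon))$, although the selection in each round is unbiased.

## 2 Problem Formulation

Client $k\in[K]$ has objective $F_k:\mathbb R^n\to\mathbb R$ and weight $p_k>0$. The global objective is $F=\sum_kp_kF_k$. We fix $1\le m<d\le K$ and write
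$$r=d-m.$$

**Federated Averaging with Stale Losses.** The server keeps a table with one entry per client, initially $\infty$. Round $t=1,2,\dots$ has three steps.

1. The server draws a candidate set of $d$ distinct clients, independently of the past and from a fixed law. Every $d$-set has probability at least some $\alpha>0$, as it does under the $p_k$-weighted sampling of [2].
2. The set $S_t$ of the $m$ candidates with the largest entries is selected. Ties are broken at random.
3. Each $k\in S_t$ receives the model $w_t$ and independently returns an update $G_{t,k}$ and a report $Y_{t,k}$, whose joint law depends only on $(k,w_t,\eta_t)$. The report overwrites entry $k$, and
$$w_{t+1}=w_t-\eta_t\bar G_t,\qquad \bar G_t=\frac1m\sum_{k\in S_t}G_{t,k}.$$

In $\pi_{\text{rpow-d}}$, a client takes $\tau$ SGD steps with batch size $b$ and step size $\eta_t/\tau$. The update and the report are the averages of its $\tau b$ sample gradients and sample losses. Learning rates are deterministic, and $\mathcal F_t$ denotes the history before round $t$.

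**Dormant Clients.** Let $\underline\theta_t$ and $\theta_t$ be the smallest and the $r$-th smallest report made before round $t$, or $\infty$ if there are too few reports. When reports are distinct, the $r$ smallest are still in the table and their holders cannot be selected (Lemma B.1). We call the set $D_t$ of these holders *dormant*. The setting $K=100$, $m=3$, $d=50$ used in [2] has 47 dormant clients.

A *record* in round $t$ is a pair $(k,Y_{t,k})$ with $Y_{t,k}<\theta_t$. The dormant clients and their entries form the *dormant table*. Its evolution is determined by the records.

## 3 Convergence Analysis

### 3.1 Assumptions and Definitions

In the first two assumptions, $\eta\in[0,1]$, the points $v,w$ range over an arbitrary bounded set, and $C$ may depend on that set.

**Assumption 3.1.** Each $\nabla F_k$ is locally Lipschitz. The update $G$ of client $k$ at $(w,\eta)$ satisfies $\|\mathbb EG-\nabla F_k(w)\|\le C\eta$ and $\mathbb E\|G\|^2\le C$.

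Only the order of the reports matters, so we may apply one fixed, strictly increasing transformation to all of them.

**Assumption 3.2.** After such a transformation, the report of client $k$ has a density $q_k(\cdot\mid w,\eta)$ on $(0,\infty)$ with $1/C\le q_k\le C$ on $(0,1]$. The difference $q_k(\cdot\mid w,\eta)-q_k(\cdot\mid v,0)$ is at most $C(\|w-v\|+\eta)$ in size, both uniformly on $(0,1]$ and in $L^1(0,\infty)$.

**Assumption 3.3.** The learning rates satisfy $1\ge\eta_1\ge\eta_2\ge\cdots$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

Assumption 3.2 allows clients to have very different typical losses. It requires that their chances of an exceptionally low report be comparable.

**Definition 3.1 (Rest Points).** For an $r$-set $D$, a *$D$-process* runs the selection rule with the clients of $D$ always ranked last. Let $\psi_k^D(v)$ be its limiting probability of selecting $k$ when reports have densities $q_k(\cdot\mid v,0)$. This limit exists by Lemma B.2. Define
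$$h_D(v)=\frac1m\sum_{k\notin D}\psi_k^D(v)\nabla F_k(v),\qquad \mathcal Z=\{v:\ h_D(v)=0\text{ for every }r\text{-set }D\}.$$

A point of $\mathcal Z$ is an equilibrium whichever $r$ clients are removed. A common minimizer of all the $F_k$ is an example. The next proposition, proved in Appendix E, verifies the assumptions for regression and shows that $\mathcal Z$ is typically empty.

**Proposition 3.1.** Suppose client $k$ samples inputs $z$ independently and observes labels $y=y_k(z)+\sigma_k\epsilon$, with $\sigma_k>0$ and fresh standard Gaussian $\epsilon$. Let the loss be $\frac12(\phi(w,z)-y)^2$, where $y_k$, $\phi(0,\cdot)$, $\nabla_w\phi$ and $\nabla_w^2\phi$ are bounded. Then $\pi_{\text{rpow-d}}$ satisfies Assumptions 3.1 and 3.2 for all $\tau$ and $b$.

For any problem satisfying these two assumptions, each of the following implies $\mathcal Z=\emptyset$.

1. At every point, the $K$ gradients span a space of dimension at least $K-1$. If $n\ge2K$, this holds after Lebesgue-almost every linear perturbation of the objectives.
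2. We have $r\ge K/2$, and no two clients share a stationary point.
3. The problem is the regression above with $\phi(w,z)=\langle w,z\rangle$, $y_k(z)=\langle a_k,z\rangle$ and $n\ge3$. The inputs are bounded and rotation invariant with $\mathbb Ezz^\top=I$, and $(a_1,\dots,a_K)$ lies outside a Lebesgue-null set.

### 3.2 Main Result

**Theorem 3.1 (Non-Convergence and Logarithmic Lower Bound).** Under Assumptions 3.1 to 3.3, the following hold for all $1\le m<d\le K$.

**(a)** If $\limsup_t t\eta_t>0$, then almost surely $(w_t)$ does not converge to any point outside $\mathcal Z$.

**(b)** Fix $w^\circ\notin\mathcal Z$ and a non-increasing $\varphi\ge0$ with $\sum_t\varphi(t)/t<\infty$. Then almost surely
$$\|w_t-w^\circ\|^2>\varphi(t)\quad\text{for infinitely many }t.$$

The proof is in Appendix C. When $\mathcal Z=\emptyset$, part (a) excludes every limit, including biased and random ones. It applies to learning rates of order $1/t$, as analyzed in [2], and of order $1/\sqrt t$. If $F$ is also strongly convex, part (b) shows that for every $\varepsilon>0$, almost surely
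$$F(w_t)-F^*\ge(\log t)^{-1-\varepsilon}\quad\text{infinitely often}.$$

**Few Records and Slow Convergence.** Round $t$ contains a record with probability of order $1/t$. A dormant set therefore lasts for a constant fraction of the time elapsed so far, and meanwhile it displaces the model by about $t\eta_t$. Smaller steps can average over successive dormant sets, but $T$ rounds supply only about $\log T$ of them.

**Feedback from the Model.** The main difficulty is that the model affects the reports, and this feedback might cancel the fluctuations. We compare the records with those of an explicit process in which the model is held fixed. The relative entropy of the two record sequences is controlled by $\sum_t\|w_t-w^\circ\|^2/t$. Fast convergence would make the sequences statistically indistinguishable, while the fluctuations of the explicit process are incompatible with fast convergence.

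**Finite Datasets.** Without fresh noise, clients can have different smallest possible reports, and Assumption 3.2 fails. Appendix A shows that convergence then requires abandoning exactly $d-m$ clients forever.

## 4 Exact Rates for Noise-Dominated Reports

We now solve a model in which the logarithmic rate is attained. Let $p_k=1/K$, with uniform candidate sets, and let
$$F_k(w)=\tfrac12\|w-a_k\|^2,\qquad G_{t,k}=w_t-a_k+\xi_{t,k}.$$
The $\xi_{t,k}$ are i.i.d., bounded and centered, with $\mathbb E\|\xi_{t,k}\|^2=\sigma^2>0$. The reports are i.i.d. with a continuous law, independent of the gradient noise.

The optimum $w^*$ is the mean of the $a_k$, and the local-global objective gap of [2] is $\Gamma=\frac1{2K}\sum_k\|a_k-w^*\|^2$. Assume $\Gamma>0$ and $w_1\ne w^*$, and write $\mathcal E_T=\mathbb EF(w_{T+1})-F^*$.

**Theorem 4.1 (Error Floor and Optimal Rate).** In this model:

**(a)** For $\eta_t=1/(t+\gamma)$ with $\gamma\ge0$,
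$$\lim_{T\to\infty}\mathcal E_T=\frac{r\,\Gamma}{(K-1)(2K-r)}.$$

**(b)** Under Assumption 3.3, $\mathcal E_T\to0$ if and only if $t\eta_t\to0$.

**(c)** As $T\to\infty$,
$$\min_{\eta_1,\dots,\eta_T\in[0,1]}\mathcal E_T=(1+o(1))\,\frac{2r\,\Gamma}{K(K-1)\log T}.$$
The schedule $\eta_t=1/(tH_t)$, where $H_t=\sum_{s\le t}1/s$, attains this rate and constant. The lower bound also holds for every deterministic convex combination of the iterates.

The proof is in Appendix D.

**An Error Floor without Bias.** By symmetry, each $S_t$ is a uniformly random $m$-set. The floor in (a) comes entirely from dependence between rounds, and so differs from the solution bias of [2]. Independent uniform selection with $\eta_t=1/t$ gives $\mathcal E_T\le(\Gamma+\sigma^2/2)/(mT)$.

**Reports that Are Actual Losses.** Take $\tau=b=1$ and the sample loss $\frac12\|w-a_k+\xi\|^2+MU$, with $U$ independent and uniform on $[0,1]$. This changes the objectives only by a constant. The iterates stay in a bounded set that depends on neither $M$ nor the schedule. Hence the first $mT$ reports are ordered as their $U$'s are, except with probability $O(T^2/M)$. With $M=T^3$, the error of $\pi_{\text{rpow-d}}$ is within $O(1/T)$ of $\mathcal E_T$, uniformly over schedules. Thus (c) is also a worst-case lower bound for the algorithm itself at every large horizon.

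## 5 Concluding Remarks

Power-of-Choice never selects the $d-m$ lowest-ranked clients. With fresh losses, those ranks are re-examined in every round. With stale losses, they change only when a record is set, which rules out polynomial convergence under our assumptions.

In the model of Section 4 there is a simple repair: reset the table to $\infty$ every $B$ rounds. Selections in different periods are then independent and unbiased, so $\eta_t=1/t$ gives error $O(B/T)$.

Our results are asymptotic, and the constants behind Theorem 3.1 can be very large when $\tau b$ is large. They do not contradict the finite-horizon gains reported in [2]. We prove a matching upper bound only in the model of Section 4. Whether the rate $1/\log T$ is attainable for general informative reports remains open.

## A Additional Theorem

**Theorem A.1 (Finite Datasets).** Let client $k$ sample uniformly with replacement from a finite dataset $\mathcal B_k$. Let the sample losses $f(\cdot,\xi)$ be continuously differentiable, and let $\eta_t\to0$. Put $\underline f_k(w)=\min_{\xi\in\mathcal B_k}f(w,\xi)$. Almost surely, if $\pi_{\text{rpow-d}}$ converges to a point $w_\infty$ at which the values $\underline f_k(w_\infty)$ are distinct, then exactly $r$ clients are selected only finitely often.

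*Proof.* Let $J$ be the set of clients selected finitely often. Any $r+1$ clients are simultaneously candidates infinitely often, and only $r$ candidates are rejected in a round. Hence $|J|\le r$.

Whenever $k$ is selected, all its samples attain $\underline f_k(w_t)$ with conditional probability at least $|\mathcal B_k|^{-\tau b}$. The local iterates also tend to $w_\infty$. By the conditional Borel–Cantelli lemma, the reports of each $k\notin J$ therefore have lower limit $\underline f_k(w_\infty)$.

The thresholds decrease to some $\theta_\infty$, and fewer than $r$ reports ever lie below $\theta_\infty$. So $\underline f_k(w_\infty)\ge\theta_\infty$ for all $k\notin J$, with equality for at most one client $k_0$. Every other client outside $J$ eventually has an entry above $\theta_t$.

By Lemma B.1, at least $r$ entries are at most $\theta_t$. If $|J|<r$, then $k_0$ exists, and eventually these are exactly the $r$ entries of $J\cup\{k_0\}$. Then $k_0$ is never selected again, a contradiction. ∎

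## B Preliminaries for Proof of Theorem 3.1 and Theorem 4.1

Positive constants $C$ and $c$ may change from line to line.

**Lemma B.1 (Dormancy).** The $r$ smallest table entries are the $r$ smallest reports so far, padded with $\infty$ if necessary. If the reports are distinct, the holders of these reports cannot be selected.

*Proof.* Every selected entry is at least as large as the entries of the $r$ rejected candidates. Deleting the selected entries therefore leaves the $r$ smallest values unchanged, and the first claim follows by induction. A holder has at most $r-1$ entries below its own, which gives the second. ∎

**Lemma B.2 (Mixing between records).** Fix an $r$-set $D$ and report laws $\nu_1,\dots,\nu_K$. In the $D$-process, the probability of selecting $k$ tends to a limit $\psi_k^D$ that does not depend on the initial table. It is zero for $k\in D$ and at least $\alpha$ otherwise.

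Now consider a $D$-process whose reports, given the past and the candidate set, are independent with laws within total variation distance $\varepsilon$ of the $\nu_k$. From any initial table, the set $S$ selected after $\ell$ completed rounds satisfies
$$|\mathbb P(k\in S)-\psi_k^D|\le C(\varepsilon+e^{-\ell/C}),$$
where $C$ depends only on $K$ and $\alpha$. In particular, $\psi^D$ is Lipschitz in the report laws for total variation distance.

*Proof.* If $B$ is an $m$-set disjoint from $D$, the candidate set $D\cup B$ forces the selection of $B$. So each $k\notin D$ is always selected with conditional probability at least $\alpha$. A suitable sequence of $K$ such candidate sets refreshes every entry outside $D$. The transition kernel $P$ of these entries thus satisfies Doeblin's condition
$$P^K(x,\cdot)\ge\alpha^K\bigotimes_{k\notin D}\nu_k.$$
Let $g(x)$ be the probability of selecting $k$ from table $x$, and let $g_l=P^lg$. It follows that $\|g_l-\psi_k^D\|_\infty\le Ce^{-l/C}$ for a constant $\psi_k^D$.

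For the perturbed tables $x_0,x_1,\dots$,
$$\mathbb Eg(x_\ell)-g_\ell(x_0)=\sum_{l<\ell}\mathbb E\big[g_{\ell-l-1}(x_{l+1})-Pg_{\ell-l-1}(x_l)\big].$$
Term $l$ is bounded in absolute value by $m\varepsilon$ times the oscillation of $g_{\ell-l-1}$. These oscillations are summable, so the sum is $O(\varepsilon)$. ∎

**Lemma B.3 (Size of the dormant entries).** Suppose that from round $t_0$ on, for every $y\in(0,1]$, the conditional probability of a record of value at most $y$ is at most $Cy$, and is at least $y/C$ when $\theta_t>y$. Then for $t\ge t_0$ and $y\in(0,1]$,
$$\mathbb P(\theta_t>y\mid\mathcal F_{t_0})\le re^{-\lfloor(t-t_0)/r\rfloor y/C},\qquad
\mathbb P(\underline\theta_t<y\mid\mathcal F_{t_0})\le\mathbf 1\{\underline\theta_{t_0}<y\}+Cty.$$

*Proof.* Take $r$ disjoint stretches of $\lfloor(t-t_0)/r\rfloor$ rounds in $[t_0,t)$. If $\theta_t>y$, then the threshold exceeded $y$ throughout, and some stretch had no record of value at most $y$. Both claims now follow from union bounds. ∎

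## C Proof of Theorem 3.1

By Lemma B.2, each $h_D$ is continuous, so $\mathcal Z$ is closed. Its complement is covered by the interiors of countably many closed balls $W$ disjoint from $\mathcal Z$. It therefore suffices to exclude the stated behavior on the event
$$\{w_t\in W\text{ for all }t\ge t_1\},\tag{1}$$
for one such ball $W$ and one round $t_1$.

From round $t_1$ on, let the server send the center of $W$ in place of $w_t$ whenever $w_t\notin W$. This changes nothing on (1), and it makes the constants in Assumptions 3.1 and 3.2 uniform. Put
$$\Delta=\min_{v\in W}\max_D\|h_D(v)\|>0,\qquad I_j=[2^j,2^{j+1}),\qquad \beta_j=2^j\eta_{2^j}.$$
We call $I_j$ the $j$-th *epoch*. For $M\ge1$, define
$$\mathcal T_i=\{1/M\le2^i\underline\theta_{2^i}\le2^i\theta_{2^i}\le M\}.$$
Lemma B.3 gives
$$\lim_{M\to\infty}\limsup_{i\to\infty}\mathbb P(\mathcal T_i^c)=0.\tag{2}$$

**Lemma C.1 (Escape with fixed probability).** There are $\epsilon,c_0>0$ and $i_0$, depending only on the problem, $W$, $t_1$ and $M$, with the following property. Let $N>i\ge i_0$, condition on a history $\mathcal F_{2^i}$ in $\mathcal T_i$, and fix $v\in W$ and numbers $\delta_j\ge\eta_{2^j}$ for $i\le j<N$. Set
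$$V^2=\sum_{j=i+1}^N\beta_j^2,\qquad A=\sum_{2^i\le t<2^N}\eta_t.$$
Suppose that
$$\sum_{j=i}^{N-1}\delta_j^2\le\epsilon^2,\qquad \beta_i\le2V,\qquad \|w_{2^i}-v\|\le\Delta A/4.$$
Then the event
$$E_i=\big\{w_t\in W\text{ and }\|w_t-v\|\le\delta_j\text{ for all }t\in I_j,\ i\le j<N\big\}\cap\big\{\|w_{2^N}-v\|\le c_0V\big\}$$
has conditional probability at most $1-c_0$.

*Proof.* We choose $\epsilon\le1$ and $i_0$ at the end. The constants below do not depend on $\epsilon,i,N,v$ or the $\delta_j$.

In epoch $j$, let the server send $v$ whenever $w_t\notin W$ or $\|w_t-v\|>\delta_j$. This does not change the probability of $E_i$. Write $\mathbb P$ for the resulting conditional law, and abbreviate $h_D=h_D(v)$ and $\psi^D=\psi^D(v)$. Throughout the window $[2^i,2^N)$ we have $\theta_t\le M2^{-i}$, which is small when $i_0$ is large.

**Step 1: A reference process.** Let $O_t$ be the set of records in round $t$, and let $\mathcal G_t=\sigma(O_{2^i},\dots,O_{t-1})$. Define a second law $\mathbb Q$ for the records, started from the same dormant table. Given $\mathcal G_t$, the set $O_t$ is a single record $(k,y)$ with density
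$$\psi_k^{D_t}\,q_k(y\mid v,0),\qquad k\notin D_t,\quad 0<y<\theta_t,\tag{3}$$
and is otherwise empty. Under $\mathbb Q$ the dormant table is a homogeneous Markov chain.

Lemma B.3 applies to both laws. Using it for $t\ge2^{i+1}$, and using $\theta_t\le M2^{-i}$ before that, we get under either law
$$\mathbb E\theta_t^a\le Ct^{-a},\qquad a=1,2,3.\tag{4}$$

For $t\in I_j$, put
$$\ell_t=\min\{t-2^j,\lfloor2^{j/2}\rfloor\},\qquad t'=t-\ell_t,\qquad e_t=\delta_j+e^{-\ell_t/C}+\ell_t\theta_{t'}.$$
Note that $t'\in I_j$ and $\sum_{t\in I_j}e^{-\ell_t/C}$ is bounded uniformly in $j$. Let $R_t$ be the event of a record in $[t',t)$. Under either law, its conditional probability at time $t'$ is at most $C\ell_t\theta_{t'}$.

Under $\mathbb P$, run a $D_{t'}$-process from time $t'$ with the same randomness. Outside $R_t$, it makes the same selection in round $t$ as the actual process. Its report laws are within $C\delta_j$ of those at $(v,0)$. Lemma B.2 therefore gives
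$$\big|\mathbb P(k\in S_t\mid\mathcal F_{t'})-\psi_k^{D_{t'}}\big|\le Ce_t.\tag{5}$$

**Step 2: The two record sequences are close in law.** Let $P_t$ and $Q_t$ be the conditional laws of $O_t$ given $\mathcal G_t$ under $\mathbb P$ and $\mathbb Q$. The law $P_t$ gives mass at most $C\theta_t^2$ to two or more records, and mass at least $1/2$ to no record. By Assumption 3.2, its density at a single record $(k,y)$, with $k\notin D_t$ and $y<\theta_t$, is
$$\mathbb P(k\in S_t\mid\mathcal G_t)\,q_k(y\mid v,0)+O(\delta_j+\theta_t).$$
This density also lies in $[1/C,C]$, because $\mathbb P(k\in S_t\mid\mathcal F_t)\ge\alpha$.

On $R_t^c$, conditioning on $\mathcal G_t$ amounts to conditioning on $\mathcal G_{t'}$ and on $R_t^c$. Conditioning on $R_t^c$ changes a probability by at most $\mathbb P(R_t\mid\mathcal G_{t'})$. So by (5), on $R_t^c$ the density differs from (3) by at most $C(e_t+\theta_t)$.

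The two probabilities of no record differ by at most $C\theta_t$. Adding the contributions of zero, one and several records gives
$$\mathrm{KL}(Q_t\|P_t)\le\chi^2(Q_t\|P_t)\le C\theta_t\big(e_t^2+\mathbf 1_{R_t}\big)+C\theta_t^2.$$
By (4), for $t\in I_j$ the $\mathbb Q$-expectation of the right side is at most
$$C2^{-j}\big(\delta_j^2+e^{-\ell_t/C}+2^{-j/2}\big).$$
The chain rule now bounds the relative entropy of the whole record sequences by $C(\epsilon^2+2^{-i/2})$. By Pinsker's inequality, their total variation distance is at most
$$C\omega,\qquad\text{where }\omega=\epsilon+2^{-i/4}.\tag{6}$$

**Step 3: The records determine the displacement.** With sums over the window, write
$$w_{2^N}=w_{2^i}-Z-\Xi,\qquad Z=\sum_t\eta_th_{D_t},\qquad \Xi=\sum_t\eta_t(\bar G_t-h_{D_t}).$$
Split $\bar G_t-h_{D_t}=\mu_t+\zeta_t$, where $\mu_t$ is its conditional mean given $\mathcal F_{t'}$. Assumption 3.1, (5) and the bound on the probability of $R_t$ give $\|\mu_t\|\le Ce_t$. Since $\sum_{j=i}^{N-1}\beta_j^2\le5V^2$, (4) and Cauchy–Schwarz give
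$$\mathbb E\sum_t\eta_t\|\mu_t\|\le C\sum_{j=i}^{N-1}\beta_j(\delta_j+2^{-j/2})\le C\omega V.$$

The $\zeta_t$ have bounded second moments, and $\mathbb E\langle\zeta_u,\zeta_t\rangle=0$ for $u<t'$. Only pairs within one epoch $j$ and at distance at most $2^{j/2}$ can be correlated. Hence
$$\mathbb E\Big\|\sum_t\eta_t\zeta_t\Big\|^2\le C\sum_{j=i}^{N-1}2^{3j/2}\eta_{2^j}^2\le C2^{-i/2}V^2.$$
Together these bounds give
$$\mathbb E\|\Xi\|\le C\omega V.\tag{7}$$

**Step 4: The reference displacement misses the target.** Put $z=w_{2^i}-v$. We show that for a constant $c_1>0$,
$$\mathbb Q(\|Z-z\|\ge c_1V)\ge c_1.\tag{8}$$

Choose $D^\circ$ with $\|h_{D^\circ}\|\ge\Delta$. If every $h_D$ is within $\Delta/2$ of $h_{D^\circ}$, then $\|Z\|\ge\Delta A/2$. Monotonicity of the learning rates gives $A\ge\frac12\sum_{j=i+1}^N\beta_j\ge V/2$. So $\|Z-z\|\ge\Delta V/8$ surely, and (8) holds.

Otherwise, for every $D$ there is a $D^*$ with $\|h_D-h_{D^*}\|\ge\Delta/4$. By Lemma B.3 there is a constant $M'\ge M$ such that, for each epoch $j$ of the window, with $\mathbb Q$-probability at least $1/2$,
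$$1/M'\le2^j\underline\theta_{2^j}\le2^j\theta_{2^j}\le M'.\tag{9}$$
Divide epoch $j$ into $2^r$ cells of length $L=2^{j-r}$. Call a cell *good* if it satisfies three conditions:

- its initial threshold is at most $M'2^{-j}$;
- it contains exactly one record;
- that record changes $h_{D_t}$ by at least $\Delta/(4r)$ in norm.

*Each epoch contains a good cell with probability at least $c$.* Start from a table satisfying (9), with dormant set $D$, and choose $D^*$ as above. Until the dormant set equals $D^*$, require that each successive cell contain exactly one record. Require also that it be made by a currently non-dormant member of $D^*$, with value in $(\underline\theta/2,\underline\theta)$ for the current minimum $\underline\theta$.

Such records evict the original entries first, so $D^*$ is reached within $r$ cells. By the triangle inequality, one of these cells is good. By (3), each cell meets its requirement with conditional probability at least
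$$cL\cdot\frac{2^{-j-r}}{M'}\cdot(1-CM'2^{-j})^L,$$
which is bounded below. This proves the claim.

Now condition on the dormant tables at all cell boundaries and on the number of records in each cell. This determines which cells are good. By the Markov property, the paths inside different cells are conditionally independent.

In a good cell, the record occurs at position $l\in\{1,\dots,L\}$ with probability proportional to $(1-\Lambda)^{l-1}(1-\Lambda')^{L-l}$. Here $\Lambda,\Lambda'\le CM'2^{-j}$ are the record probabilities per round before and after it. Every position thus has conditional probability at least $c/L$.

Let $Z'$ be a conditionally independent copy of $Z$. Write $Z-Z'=\sum_JX_J$, with one term for each cell $J$. Consider a good cell of epoch $j$. With conditional probability at least $c$, the record falls in its first quarter in one copy and in its last quarter in the other. In that case,
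$$\|X_J\|\ge\frac{\Delta}{4r}\cdot\frac L2\,\eta_{2^{j+1}}\ge c\beta_{j+1}.$$

Let $U_j$ indicate that this inequality holds for some cell of epoch $j$. The variable $\sum_j\beta_{j+1}^2U_j$ is at most $V^2$ and has mean at least $cV^2$. Consequently $\sum_J\|X_J\|^2\ge cV^2$ with probability at least $c$.

The $X_J$ are conditionally independent and symmetric, so multiplying them by independent random signs $\varepsilon_J$ preserves their joint law. For fixed vectors $x_J$,
$$\mathbb E\Big\|\sum_J\varepsilon_Jx_J\Big\|^4\le3\Big(\sum_J\|x_J\|^2\Big)^2.$$
The Paley–Zygmund inequality then gives $\|\sum_J\varepsilon_Jx_J\|^2\ge\frac12\sum_J\|x_J\|^2$ with probability at least $1/12$. Therefore $\|Z-Z'\|\ge2c_1V$ with probability at least $2c_1$, for some constant $c_1>0$. Since $Z$ and $Z'$ have the same law, (8) follows.

**Step 5: Conclusion.** We have $w_{2^N}-v=z-Z-\Xi$, and $Z$ is a function of the records. By (6), (7), (8) and Markov's inequality,
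$$\mathbb P\big(\|w_{2^N}-v\|>c_1V/2\big)\ge c_1-C\omega.$$
Choose $\epsilon$ small and $i_0$ large so that $C\omega\le c_1/2$, and set $c_0=c_1/2$. ∎

**From fixed probability to probability one.** Let $E$ be an event. Suppose that for each $M$ there is an infinite set of indices $i$ along which

- $\mathbb P(E_i\mid\mathcal F_{2^i})\le1-c_0$ on $\mathcal T_i$, and
- on $E$, the events $E_i$ occur for all large $i$.

Along these indices,
$$c_0\,\mathbb P(E\cap\mathcal T_i)\le\mathbb E\big[\mathbb P(E\mid\mathcal F_{2^i})\mathbf 1_{E_i^c}\big]\le\mathbb P(E\setminus E_i)+\mathbb E\big|\mathbb P(E\mid\mathcal F_{2^i})-\mathbf 1_E\big|.$$
The right side tends to zero, by the second property and martingale convergence. Letting $M\to\infty$ in (2) gives $\mathbb P(E)=0$.

**Proof of (a).** Let $E$ be the event that (1) holds and $(w_t)$ converges. Since $t\eta_t\le2\beta_j$ on $I_j$, we can fix $0<\beta<\limsup_j\beta_j$. Infinitely many $i$ satisfy $\beta_{i+1}\ge\max\{\beta,\beta_i/2\}$, since otherwise $\limsup_j\beta_j\le\beta$.

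For large such $i$, apply Lemma C.1 with $N=i+1$, $v=w_{2^i}$ and $\delta_i=\epsilon$. If $w_{2^i}\notin W$, then $E_i$ already fails. Since $V\ge\beta$, the events $E_i$ eventually occur on $E$. Hence $\mathbb P(E)=0$.

**Proof of (b).** The assumptions give $\varphi(t)\to0$, so by (a) we may assume $t\eta_t\to0$. Take $W$ with $w^\circ$ in its interior. Let $E$ be the event that (1) holds and $\|w_t-w^\circ\|^2\le\varphi(t)$ for all large $t$.

Put $v=w^\circ$ and $\delta_j=\sqrt{\varphi(2^j)}+\eta_{2^j}$. Cauchy condensation gives $\sum_j\delta_j^2<\infty$ and $\sum_j\beta_j=\infty$. In particular, $\beta_i\le2\beta_{i+1}$ for infinitely many $i$. For each large such $i$, choose $N$ so large that
$$\sqrt{\varphi(2^N)}\le c_0\beta_{i+1}\qquad\text{and}\qquad\delta_i\le\Delta A/4.$$
If $\|w_{2^i}-v\|>\delta_i$, then $E_i$ already fails. Otherwise Lemma C.1 applies. The events $E_i$ eventually occur on $E$, so $\mathbb P(E)=0$. ∎

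## D Proof of Theorem 4.1

Translate so that $w^*=0$. Then $F(w)-F^*=\frac12\|w\|^2$. Define
$$u_t=\frac1m\sum_{k\in S_t}a_k,\qquad R(s,t)=\mathbb E\langle u_s,u_t\rangle,\qquad\kappa=\frac K{K-r},\qquad\varsigma^2=\frac{2r\Gamma}{(K-r)(K-1)}.$$
The selections do not depend on the learning rates or the gradient noise, and $\mathbb Eu_t=0$ by symmetry.

**Lemma D.1 (Long memory).** For $1\le s\le t$,
$$\big|R(s,t)-\varsigma^2(s/t)^\kappa\big|\le C\big(e^{-(t-s)/C}+t^{-1/2}\big).$$

*Proof.* For $t>K$, let
$$y_t=\frac1{K-r}\sum_{k\notin D_t}a_k=-\frac1{K-r}\sum_{k\in D_t}a_k.$$
By symmetry, $(D_t,S_t)$ is a uniform pair of disjoint sets of sizes $r$ and $m$. The variance formula for sampling without replacement gives
$$\mathbb E\langle u_t,y_t\rangle=\mathbb E\|y_t\|^2=\varsigma^2.\tag{10}$$

We next show that the dormant reports are replaced as in reservoir sampling [14]. Let $\mathcal H_t=\sigma(S_1,\dots,S_t,D_t)$. Each currently dormant report has been among the $r$ smallest since it was made. Permuting their values therefore changes none of $S_1,\dots,S_t,D_t$, so their order is uniform given $\mathcal H_t$.

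The ranks of the $m$ new reports among all $mt$ reports are independent of the order of the earlier reports, the candidate sets and the tie-breaks. Given $\mathcal H_t$, each selected client thus becomes dormant with probability $r/(mt)$. The expected number of evictions is $r/t$, so each dormant client leaves with probability $1/t$. Hence
$$\mathbb E[y_{t+1}\mid\mathcal H_t]=\Big(1-\frac1t\Big)y_t-\frac{\kappa-1}{t}u_t.\tag{11}$$

Fix $s$. For $t\ge s_0=\max\{s,K+1\}$, put $b_t=\mathbb E\langle u_s,y_t\rangle$ and $\varepsilon_t=R(s,t)-b_t$. We claim that
$$|\varepsilon_t|\le C\big(e^{-(t-s)/C}+t^{-1/2}\big).\tag{12}$$
This is trivial if $t=s$ or $t\le4K$. Otherwise take $\ell=\min\{t-s-1,\lfloor\sqrt t\rfloor\}$, so that $u_s$ is $\mathcal F_{t-\ell}$-measurable. By exchangeability, a record occurs in $[t-\ell,t)$ with probability at most $r\ell/(t-1)$. If none occurs, then $y_t=y_{t-\ell}$ and the process agrees with a $D_{t-\ell}$-process. By symmetry, that process has $\psi_k^D=m/(K-r)$ for $k\notin D$. Lemma B.2 with $\varepsilon=0$ now gives (12).

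By (11),
$$b_{t+1}=\Big(1-\frac\kappa t\Big)b_t-\frac{\kappa-1}t\varepsilon_t.$$
Since $1<\kappa\le K$, for $K<l\le t$ we have
$$\prod_{j=l}^{t-1}(1-\kappa/j)=(l/t)^\kappa+O(1/t)\le Cl/t.$$
Solving the recursion gives
$$b_t=b_{s_0}(s_0/t)^\kappa+O\Big(\frac1t+\frac1t\sum_{l=s_0}^{t-1}|\varepsilon_l|\Big)=\varsigma^2(s/t)^\kappa+O(t^{-1/2}).$$
The last step uses (12), together with (10) when $s>K$. When $s\le K$, both main terms are $O(1/t)$. Adding $\varepsilon_t$ proves the lemma, the case $t\le K$ being trivial. ∎

Define
$$\lambda_0=\prod_{s=1}^T(1-\eta_s),\qquad \lambda_t=\eta_t\prod_{s=t+1}^T(1-\eta_s).$$
These weights form a probability vector. With $\bar\xi_t$ the average gradient noise in round $t$, we have $w_{T+1}=\lambda_0w_1+\sum_t\lambda_t(u_t-\bar\xi_t)$. Therefore
$$2\mathcal E_T=\lambda_0^2\|w_1\|^2+\frac{\sigma^2}m\sum_{t=1}^T\lambda_t^2+\sum_{s,t=1}^T\lambda_s\lambda_tR(s,t).\tag{13}$$
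Any deterministic convex combination of iterates has the same form, with another probability vector.

**Proof of (a).** Here $\lambda_t=1/(T+\gamma)$ for $t\ge1$, and $\lambda_0\to0$. By Lemma D.1,
$$\mathcal E_T\to\varsigma^2\int_0^1\!\!\int_0^y(x/y)^\kappa\,dx\,dy=\frac{\varsigma^2}{2(\kappa+1)}=\frac{r\Gamma}{(K-1)(2K-r)}.$$

**Proof of (b).** Assumption 3.3 gives $\max_{0\le t\le T}\lambda_t\to0$, so the first two terms of (13) tend to zero.

Suppose $t\eta_t\to0$. Since $\lambda_s\le\eta_s$, the third term is at most $C\sum_t\lambda_t\rho_t$, where
$$\rho_t=\sum_{s\le t}\eta_s\big(s/t+e^{-(t-s)/C}+t^{-1/2}\big)\to0.$$
Hence $\mathcal E_T\to0$.

Conversely, Lemma D.1 and $\sum_{t\ge T/2}\lambda_t\ge1-e^{-T\eta_T/2}$ give
$$\mathbb E\langle u_T,w_{T+1}\rangle=\sum_t\lambda_tR(t,T)\ge\varsigma^22^{-\kappa}\big(1-e^{-T\eta_T/2}\big)-o(1).$$
As $u_T$ is bounded, $\mathcal E_T\to0$ forces $T\eta_T\to0$.

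**Proof of (c).** Let $X_N=\sum_{s\le N}u_s/s$. For $t\le N$, Lemma D.1 and comparison of sums with integrals give
$$\mathbb E\langle X_N,u_t\rangle=\frac{\varsigma^2}\kappa\big(2-(t/N)^\kappa\big)+O(t^{-1/3}).\tag{14}$$
Indeed, the errors from the lemma sum to $O(t^{-1/2}\log(2t))$. Multiplying (14) by $1/t$ and summing yields
$$\mathbb E\|X_N\|^2=\frac{2\varsigma^2}\kappa\log N+O(1).\tag{15}$$

For $\eta_t=1/(tH_t)$, we have $\lambda_0=0$ and $\lambda_t=1/(tH_T)$. Then (13) and (15) give
$$\mathcal E_T\sim\frac{\varsigma^2}{\kappa\log T}=\frac{2r\Gamma}{K(K-1)\log T}.$$

For the lower bound, take for each $T$ a probability vector minimizing (13). The minimum tends to zero, so the first two terms of (13) force $\max_{0\le t\le T}\lambda_t\to0$. In particular, $\lambda_0\to0$ and $\sum_{t\ge1}\lambda_tt^{-1/3}\to0$.

Set $N=T\lceil\log T\rceil$. By (14), $\mathbb E\langle X_N,w_{T+1}\rangle\to2\varsigma^2/\kappa$. Cauchy–Schwarz and (15) give
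$$2\mathcal E_T\ge\frac{(\mathbb E\langle X_N,w_{T+1}\rangle)^2}{\mathbb E\|X_N\|^2}=(1+o(1))\frac{2\varsigma^2}{\kappa\log T}.\qquad∎$$

## E Proof of Proposition 3.1

**The Assumptions.** Let $w^{(0)}=w,\dots,w^{(\tau-1)}$ be a client's local iterates. Let $\rho\in\mathbb R^{\tau b}$ collect its residuals $\rho_{li}=\phi(w^{(l)},z_{li})-y_{li}$. Then
$$w^{(l+1)}=w^{(l)}-\frac\eta{\tau b}\sum_{i=1}^b\rho_{li}\nabla_w\phi(w^{(l)},z_{li}).$$
Induction on $l$ gives $\mathbb E\|\rho\|^2\le C$ and $\mathbb E\|w^{(l)}-w\|^2\le C\eta^2$. The bounds on $\phi$ also give
$$\|\nabla F_k(w')-\nabla F_k(w)\|\le C(1+\|w\|)\|w'-w\|\quad\text{for all }w'.$$
Since $\mathbb EG=\frac1\tau\sum_l\mathbb E\nabla F_k(w^{(l)})$ and $\|G\|\le C\|\rho\|$, Assumption 3.1 follows.

Given the inputs, the density of $\rho$ is a product of Gaussian densities with variance $\sigma_k^2$ and means $\phi(w^{(l)},z_{li})-y_k(z_{li})$. Here $w^{(l)}$ is a function of the earlier residuals. On the ball $\|\rho\|\le1$ we have $\|w^{(l)}-w\|\le C\eta$. On that ball the density therefore lies in $[1/C,C]$, and differs from the density at $(v,0)$ by at most $C(\|w-v\|+\eta)$. Averaging over the inputs preserves these bounds.

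The report is $\|\rho\|^2/(2\tau b)$, which we transform to $\|\rho\|^{\tau b}$. Its density at $y$ is a fixed constant times the average density of $\rho$ on the sphere of radius $y^{1/(\tau b)}$. This proves the bounds on $(0,1]$.

By the chain rule, the relative entropy between the laws of the inputs and residuals at $(w,\eta)$ and at $(v,0)$ is
$$\frac1{2\sigma_k^2}\sum_{l,i}\mathbb E\big(\phi(w^{(l)},z_{li})-\phi(v,z_{li})\big)^2\le C(\|w-v\|+\eta)^2.\tag{16}$$
Pinsker's inequality gives the $L^1$ bound, which completes Assumption 3.2.

**Condition 1.** For $D\ne D'$, the vectors $\psi^D$ and $\psi^{D'}$ are non-zero and have different supports, so they are linearly independent. At a point of $\mathcal Z$, the gradients thus satisfy two independent linear relations and have rank at most $K-2$.

Suppose the gradients of the perturbed objectives $F_k+\langle c_k,\cdot\rangle$ have rank at most $K-2$ at some $v$. Then $c_k=g_k-\nabla F_k(v)$, where two of the vectors $g_k$ are linear combinations of the other $K-2$. Such perturbations lie in finitely many locally Lipschitz images of a space of dimension $n+(K-2)(n+2)$. For $n\ge2K$ this is less than $Kn$, so they form a null set.

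**Condition 2.** At any $v$, at most one gradient vanishes. Choose $u$ not orthogonal to any non-zero gradient. After replacing $u$ by $-u$ if necessary, at most $\lceil K/2\rceil\le r$ clients have $\langle u,\nabla F_k(v)\rangle\le0$. Any $D$ containing them satisfies $\langle u,h_D(v)\rangle>0$.

**Condition 3.** Here $g_k=\nabla F_k(v)=v-a_k$. By rotation invariance, the report law of client $k$ at $(v,0)$ depends on $v$ and $a_k$ only through $\|g_k\|$. By (16) and Lemma B.2, each $\psi^D$ is a Lipschitz function of $(\|g_1\|,\dots,\|g_K\|)$.

Choose $D$ containing client 2 but not client 1, and $D'$ containing client 1 but not client 2. If $v\in\mathcal Z$, then
$$g_1=-\sum_{k\ge3}\frac{\psi_k^D}{\psi_1^D}\,g_k,\qquad g_2=-\sum_{k\ge3}\frac{\psi_k^{D'}}{\psi_2^{D'}}\,g_k,$$
and both denominators are at least $\alpha$. So $(a_1,\dots,a_K)$ is a fixed locally Lipschitz function of
$$(v,\ g_3,\dots,g_K,\ \|g_1\|,\ \|g_2\|).$$
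These are $(K-1)n+2$ real parameters, fewer than $Kn$ when $n\ge3$. The configurations with $\mathcal Z\ne\emptyset$ therefore form a Lebesgue-null set. ∎
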